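# A Short Proof of Nonparametric Identification in Index Models of Link Formation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Gao (2020) that a single large network identifies the homophily function, the realized fixed effects and the distribution of pairwise shocks up to positive affine transformations. Regressing a link on the covariates and degrees of its two endpoints yields one identity between any two observationally equivalent models. Integrating that identity once shows that the models are affinely related. The proof needs no quantile normalization, no matching of identical individuals and no induction. It works under the original assumptions and treats discrete and continuous covariates alike.

# 1 Introduction

Two people may be linked because they resemble each other, or because one of them makes friends easily. Separating these explanations is a basic task in the econometrics of networks. Graham (2017) does so with a linear homophily index and logistic shocks. Gao (2020) removes both parametric restrictions and studies

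$$D_{ij}=\mathbf 1\{w(X_i,X_j)+A_i+A_j\ge U_{ij}\},\qquad U_{ij}\sim_{iid}F, \tag{1}$$

with $w$ and $F$ unknown. His main theorem says that the data determine $(w,A,F^{-1})$ up to two locations and one scale.[^1]

Gao's proof reconstructs the unknowns point by point. It normalizes two quantiles of $F$, matches individuals with identical covariates and fixed effects, and locates two initial levels of the fixed effect. An "in-fill" induction then reaches the dyadic points of $[0,1]$, a limit fills the interval, and an "out-expansion" induction reaches the whole line. A final inversion recovers $w$. With continuous covariates, exact matches have probability zero, and the additional limiting argument is left informal.

This paper compares two models that fit the same data. Given covariates, an individual's degree determines her fixed effect, so the fixed effects in the two models are related by $\hat A_i=h(X_i,A_i)$ for some $h$. Both models must give the same regression of a link on covariates and degrees. With $g=\hat F^{-1}\circ F$, this says

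$$g\big(w(x,y)+s+t\big)=\hat w(x,y)+h(x,s)+h(y,t).$$

One integration in $t$ shows that $h$ has constant slope in $s$, and the conclusions for $w$, $A$ and $F$ follow together. The only theorems used are the strong law of large numbers, bounded convergence and the fundamental theorem of calculus. The argument proves uniqueness, as the theorem requires, but does not give a recovery algorithm as Gao's does.

In network econometrics, the closest argument we know is that of Stephan (2024, Section 3). She also compares two equivalent models through $\hat F^{-1}\circ F$, and obtains an affine relation by differentiating. Her model has no covariates, her $F$ is continuously differentiable, and her comparison starts from equal matrices of linking probabilities. Here $F$ is only continuous, and the comparison starts from the law of the observables. Using degrees and covariates in place of fixed effects is the control function idea of Johnsson and Moon (2021), and the underlying monotonicity is also the first step of Gao's proof. Zeleneev (2026) recovers linking probabilities under more general heterogeneity.

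Outside networks, affine uniqueness is a familiar feature of additive utility (Debreu, 1960) and of smooth additive regressions with an unknown link (Horowitz, 2001; Horowitz and Mammen, 2007). The identity above is a functional equation of Pexider type, and integrating such an equation to gain differentiability is a classical device (Aczél, 1966; Shapiro, 1973). Our contribution is to combine these ideas into a complete proof of Gao's theorem. No result from these works is assumed.

Section 2 states the model and the theorems. Section 3 checks sharpness, and Section 4 proves identification. Section 5 records two further consequences, and Section 6 concludes.

[^1]: Numbered references to Gao's paper follow the version of May 15, 2018 (arXiv:1710.11230).

# 2 Basic Model and Main Results

## 2.1 Model Specification

Individuals are indexed by $i=1,2,\dots$, and each unordered pair links according to (1). The *data* are the covariates $X_i\in\mathbb R^k$ and the links $D_{ij}=D_{ji}$. The scalar fixed effects $A_i$ and shocks $U_{ij}=U_{ji}$ are unobserved. Write $\mathcal X$ for the support of $X_i$.

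A *structure* consists of $w$, $F$ and the law of $(X_i,A_i)$, subject to the assumptions below. Two structures are *observationally equivalent* if they give the data the same law. In particular, they share $\mathcal X$.

## 2.2 Nonparametric Homophily Setting

We maintain Gao's four assumptions.

**Assumption 1** (Homophily). The function $w:\mathcal X^2\to\mathbb R$ is symmetric and continuous, and $w(x,x)=\theta$ for all $x\in\mathcal X$, with $\theta$ unknown.

**Assumption 2** (Shocks). The array $(U_{ij})_{i<j}$ is independent of $(X,A)$. Its entries are i.i.d. with a CDF $F$ that is continuous and strictly increasing on $\mathbb R$.

**Assumption 3** (Sampling). The pairs $(X_i,A_i)$ are i.i.d.

**Assumption 4** (Support). For each $x\in\mathcal X$, the law of $A_i$ given $X_i=x$ has support $\mathbb R$.

**Discussion of Assumptions.** Independence in Assumption 2 concerns the whole array, which is how Gao uses it in his Section 4.1. That assumption also makes $F$ a homeomorphism from $\mathbb R$ onto $(0,1)$.

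Assumption 4 enters only through

$$\operatorname{Supp}(X_i,A_i)=\mathcal X\times\mathbb R. \tag{2}$$

To verify (2), take an open set $V$ meeting $\mathcal X$ and a nonempty open interval $I$. Then $\mathbb P(X_i\in V,A_i\in I)=\mathbb E[\mathbf 1\{X_i\in V\}\,\mathbb P(A_i\in I\mid X_i)]>0$.

**Theorem 1** (Gao). *Under Assumptions 1–4, the sharp identified set for $(w,A,F^{-1})$ is*

$$\big\{(cw+b,\ cA+a,\ cF^{-1}+2a+b):\ a,b\in\mathbb R,\ c>0\big\}.$$

*In detail:*

*(i) Under each structure, every $A_i$ is almost surely a measurable function of the data. The function depends on the structure.*

*(ii) If a second structure, marked by hats, is observationally equivalent to the first, then there are constants $a,b\in\mathbb R$ and $c>0$ with*

$$\hat w=cw+b,\qquad \hat A_i=cA_i+a\ \text{ a.s. for all } i,\qquad \hat F^{-1}=cF^{-1}+2a+b. \tag{3}$$

*Here $A_i$ and $\hat A_i$ are the fixed effects that the two structures assign, by (i), to the same data.*

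*(iii) Every $a,b\in\mathbb R$ and $c>0$ arise in (3) from some observationally equivalent structure.*

Parts (i) and (ii) say that the set is identified, including the realized fixed effects. Part (iii) says that no nonempty proper subset of it is.

## 2.3 Parametric Homophily Setting

Suppose now that $w(x,y)=\tilde w(x,y)'\beta$, with $\tilde w$ known and $\beta\in\mathbb R^k$ unknown.

**Assumption 5** (Parametric Homophily). The function $\tilde w$ is symmetric and continuous, $\tilde w(x,x)=0$ for all $x$, and the support of $\tilde w(X_1,X_2)$ spans $\mathbb R^k$.

This combines Gao's Assumptions 1a and 5a, and it implies Assumption 1.

**Theorem 2** (Gao). *Under Assumptions 2–5, the sharp identified set for $(\beta,A,F^{-1})$ is*

$$\big\{(c\beta,\ cA+a,\ cF^{-1}+2a):\ a\in\mathbb R,\ c>0\big\}.$$

# 3 Normalization

We impose no normalization, and only check that location and scale are free. Given $a,b\in\mathbb R$ and $c>0$, put

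$$\hat w=cw+b,\qquad \hat A_i=cA_i+a,\qquad \hat U_{ij}=cU_{ij}+2a+b.$$

This preserves Assumptions 1–4 and every inequality in (1), so the data are unchanged. The new shocks have quantile function $cF^{-1}+2a+b$. This proves Theorem 1(iii).

# 4 Proof of Main Results

## 4.1 Fixed Effects as Functions of Degrees

Define the observables

$$R_i:=\limsup_{n\to\infty}\frac1n\sum_{j\le n,\ j\ne i}D_{ij},\qquad Z_i:=(X_i,R_i),$$

and, for a given structure, the function

$$r(x,s):=\mathbb E\big[F\big(w(x,X_1)+s+A_1\big)\big],\qquad (x,s)\in\mathcal X\times\mathbb R .$$

Like $F$, it is strictly increasing in $s$. By bounded convergence, it is jointly continuous and has limits $0$ and $1$ as $s\to-\infty$ and $s\to+\infty$. So $r(x,\cdot)$ has a strictly increasing inverse $\alpha(x,\cdot):(0,1)\to\mathbb R$. The function $\alpha$ is also jointly continuous, because the preimage of an interval $(s,t)$ is the open set $\{(x,p):r(x,s)<p<r(x,t)\}$.

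Given $(X_i,A_i)$, the links $D_{ij}$, $j\neq i$, are i.i.d. with mean $r(X_i,A_i)$. By the strong law,

$$R_i=r(X_i,A_i),\quad\text{that is,}\quad A_i=\alpha(Z_i),\qquad\text{almost surely.} \tag{4}$$

This proves Theorem 1(i).

## 4.2 Identification of the Linking Probabilities

By (4), $(Z_1,Z_2)$ is almost surely a function of $(X,A)$, so it is independent of $U_{12}$. Substituting (4) into (1) therefore gives

$$\mathbb E[D_{12}\mid Z_1,Z_2]=F\big(w(X_1,X_2)+\alpha(Z_1)+\alpha(Z_2)\big). \tag{5}$$

The left side depends only on the law of the data.[^2] For an observationally equivalent structure, the right side must therefore agree almost surely with its hatted version.

Define the continuous functions

$$g:=\hat F^{-1}\circ F,\qquad h(x,s):=\hat\alpha\big(x,r(x,s)\big),$$

and note that $h$ is strictly increasing in $s$. By (4), $\hat A_i=\hat\alpha(Z_i)=h(X_i,A_i)$ almost surely. Applying $\hat F^{-1}$ to the two versions of (5) shows that

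$$g\big(w(x,y)+s+t\big)=\hat w(x,y)+h(x,s)+h(y,t) \tag{6}$$

holds almost surely at $(x,s,y,t)=(X_1,A_1,X_2,A_2)$. Both sides are continuous, and this random vector has support $(\mathcal X\times\mathbb R)^2$ by (2) and Assumption 3. Hence (6) holds for all $x,y\in\mathcal X$ and $s,t\in\mathbb R$.

[^2]: One realized network suffices to learn this regression. By (1) and (4), the observable triples $(D_{2m-1,2m},Z_{2m-1},Z_{2m})$, $m\ge1$, are i.i.d.

## 4.3 Identification of $w$, $A$ and $F$

Fix $y_0\in\mathcal X$ and put $c:=h(y_0,1)-h(y_0,0)>0$. For any $x\in\mathcal X$, write $v=w(x,y_0)$ and integrate (6), with $y=y_0$, over $t\in[0,1]$:

$$\int_{v+s}^{v+s+1}g(u)\,du=h(x,s)+\hat w(x,y_0)+\int_0^1h(y_0,t)\,dt .$$

Since $g$ is continuous, the left side is differentiable in $s$. Thus

$$\frac{\partial h}{\partial s}(x,s)=g(v+s+1)-g(v+s)=c,$$

where the last equality is the difference of (6) at $t=1$ and $t=0$. So $h(x,s)=cs+m(x)$, with $m(x):=h(x,0)$.

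Substitute this into (6). For each $x,y$, the index $u=w(x,y)+s+t$ takes every real value, so

$$g(u)-cu=\hat w(x,y)-cw(x,y)+m(x)+m(y)\qquad\text{for all }u\in\mathbb R,\ x,y\in\mathcal X. \tag{7}$$

The two sides have no variable in common, so both equal a constant $d$.

Put $b:=\hat\theta-c\theta$. Setting $y=x$ gives $d=b+2m(x)$, so $m$ is a constant $a$ and $d=2a+b$. We conclude that

$$\hat w=cw+b,\qquad \hat A_i=h(X_i,A_i)=cA_i+a,\qquad \hat F^{-1}=g\circ F^{-1}=cF^{-1}+2a+b .$$

This is (3), and Theorem 1 is proved. ∎

## 4.4 Identification of the Homophily Parameter $\beta$

For two equivalent parametric structures, (3) gives $\tilde w(x,y)'(\hat\beta-c\beta)=b$ on $\mathcal X^2$. Taking $y=x$ gives $b=0$. Then $\hat\beta-c\beta$ is orthogonal to the support of $\tilde w(X_1,X_2)$, so it is zero. Conversely, the transformations in Section 3 with $b=0$ preserve the parametric form. This proves Theorem 2. ∎

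# 5 Extensions

## 5.1 No Restriction on the Diagonal

The condition $w(x,x)=\theta$ was used only in the last paragraph of Section 4.3. Stopping before that paragraph shows exactly what the condition contributes.

**Proposition 1.** *Drop the condition $w(x,x)=\theta$ from Assumption 1, and keep Assumptions 2–4. The sharp identified set then consists of the triples*

$$\big(cw(x,y)+d-m(x)-m(y),\quad cA_i+m(X_i),\quad cF^{-1}+d\big),$$

*with $c>0$, $d\in\mathbb R$ and $m:\mathcal X\to\mathbb R$ continuous. In particular, $F$ is still identified up to location and scale.*

*Proof.* Every equivalent structure has this form, because $h(x,s)=cs+m(x)$ and both sides of (7) equal $d$. Conversely, each such triple, with $\hat U_{ij}=cU_{ij}+d$, satisfies the remaining assumptions and leaves every link unchanged. ∎

*Remark 1.* Gao's Appendix A proposes replacing the diagonal by any known curve on which $w(x,\gamma(x))$ is constant (his Assumption 1′). By Proposition 1, this only forces $m(x)+m(\gamma(x))$ to be constant. For $\mathcal X=[-1,1]$ and $\gamma(x)=-x$, the choice $m(x)=x$ remains possible. So the conclusion of Theorem 1 does not extend to every such curve.

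## 5.2 Bounded Support of the Fixed Effects

Gao's Appendix F handles bounded fixed effects by a further recursion, under conditions on the support of $w(X_1,X_2)$. The integration argument gives a result of the same kind directly.

**Proposition 2.** *In Assumption 4, replace $\mathbb R$ by a closed interval $I$ of positive length, which may depend on the structure. Then any two observationally equivalent structures satisfy $\hat A_i=cA_i+a$ almost surely, for some $a\in\mathbb R$ and $c>0$.*

*Suppose also that $J:=w(\mathcal X^2)+I+I$ is an interval, as it is when $\mathcal X$ is connected. Then, for some $b\in\mathbb R$, we have $\hat w=cw+b$ and $\hat F(cu+2a+b)=F(u)$ for all $u\in J$.*

*Proof.* Sections 4.1 and 4.2 now give (6) for $s,t\in I$. Choose $t_0<t_1$ in $I$ and integrate over $[t_0,t_1]$ in place of $[0,1]$. This gives $h(x,s)=cs+m(x)$ on $\mathcal X\times I$ for some function $m$, where

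$$c=\frac{h(y_0,t_1)-h(y_0,t_0)}{t_1-t_0}>0.$$

So (7) holds whenever $u\in w(x,y)+I+I$. Taking $y=x$ and $u=\theta+2t_0$ shows that $m$ is a constant $a$, which proves the first claim.

By (7), $g(u)-cu$ is constant on each interval $w(x,y)+I+I$. Each of these intervals contains a rational number, so $g(u)-cu$ takes only countably many values on their union $J$. If $J$ is an interval, continuity forces it to be constant there. Call the constant $2a+b$. Then $g(u)=cu+2a+b$ on $J$, and (7) gives $\hat w=cw+b$. ∎

# 6 Conclusion

Once degrees stand in for fixed effects, Gao's theorem becomes a statement about one observable regression. Additivity forces the fixed effects of any two equivalent models to be related by a common slope, and the diagonal restriction makes the intercept independent of the covariates. Regression (5) may also be a useful starting point for estimation with sample degrees, which we have not studied here.
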